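# ON THE WAGNER-WHITIN MODEL WITH SEASONAL DATA AND NO SPECULATIVE MOTIVES: AN $O(n\log^2 n)$ ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that the data of the Dynamic Lot Size (DLS) model repeat every $n$ periods and that long-run average cost is to be minimized. This model contains both the Economic Order Quantity (EOQ) model and the finite-horizon DLS model. An optimal plan may take order $n^2$ periods to repeat. We show that, in the absence of speculative motives, an optimal plan can be found with $O(n\log^2 n)$ arithmetic operations and $n$ evaluations of the EOQ formula. The same bound holds when the frequency of set-ups is prescribed. The algorithm applies convexity in the number of set-ups at every level of a continued fraction expansion. If speculative motives are allowed, the model contains the minimum mean cycle problem for arbitrary strongly connected digraphs with $n$ arcs.

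**Keywords:** lot sizing, seasonal demand, convexity, Monge arrays, continued fractions.

---

Tunçel and Jackson [TJ91] connected the EOQ model with the DLS model of Wagner and Whitin [WW58] by proving that, for stationary unit production costs, the optimal DLS cost is convex in the number of set-ups. They suggested that this might lead to new algorithms. We take up the suggestion for the common generalization of the two models, in which the horizon is infinite and the data repeat every $n$ periods. We solve this model exactly in near-linear time, provided that there are no speculative motives. A reduction from the minimum mean cycle problem shows what stands in the way of removing the condition.

Under the same condition, the finite-horizon model is solvable in linear time [AP93, FT91, WHK92]. The seasonal model is due to Graves and Orlin [GO80, GO85], and Aggarwal and Park [AP93] accelerated their method. These algorithms allow more general costs than ours, and their time bounds are at least cubic in $n$. (The quadratic bound in [AP93] is for plans that must repeat every $n$ periods.) Without speculative motives, matrix searching makes each pass of a Bellman-Ford method linear, but order $n$ passes remain. We know of no earlier subquadratic algorithm, even for stationary unit costs.

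See [AST94, HW00] for extensions of the convexity theorem. Chi and Lian [CL26] recently gave an $O(n\log n)$ algorithm for shortest paths with a prescribed number of links in a finite Monge graph. Our Lemma 4 is a counterpart of their result for graphs whose arc lengths cannot be looked up and whose number of links is unknown. Proposition 1 and Lemma 2(c) are discrete forms of facts from Aubry-Mather theory [AL83, Ma90], and Lemma 1 adapts the passage from rooted to unrooted polygons in [BDDG85]. The main new step is to turn each level of a continued fraction into a finite lot-sizing problem, represented implicitly on $O(n)$ nodes.

We begin with the model. Let $d_j$, $c_j$, $K_j$ and $h_j$, $j\in\mathbb Z$, be the demand, unit production cost, set-up cost and unit holding cost in period $j$. They are nonnegative and have period $n$, and we call $n$ periods a *year*. Assume that $d_1>0$ and that some $h_j>0$. The *seasonal problem* is to meet the demands of periods $1,2,\ldots$ without shortages at the least long-run average cost. For $n=1$ this is the EOQ problem, and a prohibitive $h_n$ gives the $n$-period DLS problem. There are *no speculative motives* if

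$$c_{j+1}\le c_j+h_j\quad\forall j. \tag{1}$$

Stationary unit costs satisfy (1). Time bounds count arithmetic operations and comparisons, and are stated for $n\ge2$.

Next, we reformulate the problem. Choose $H_j$ with $H_{j+1}-H_j=h_j$, let $\bar K:=1+\max_jK_j$, and define for all integers $s,t$

$$w(s,t):=K_s+\sum_{i=s}^{t-1}(c_s+H_i-H_s)d_i+\bar K\max\{0,s+1-t\},$$

where $\sum_{i=s}^{t-1}$ means $-\sum_{i=t}^{s-1}$ if $t<s$. For $s<t$, this is the cost of a lot produced in period $s$ for periods $s,\ldots,t-1$. After $O(n)$ preprocessing, each entry can be computed in constant time from partial sums over one year. Under (1),

$$w(s+n,t+n)=w(s,t),\qquad w(s,t)+w(s',t')\le w(s,t')+w(s',t)\quad(s\le s',\ t\le t'). \tag{2}$$

The inequality is the *Monge property*. It holds because $c_s-H_s$ is nonincreasing, cumulative demand is nondecreasing, and the last term of $w$ is convex in $t-s$.

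A *walk* with $p$ links is a sequence of integers $x=(x_0,\ldots,x_p)$, with cost $w(x):=\sum_i w(x_{i-1},x_i)$. For two walks with equally many links, (2) gives

$$w(x\wedge z)+w(x\vee z)\le w(x)+w(z), \tag{3}$$

where $\wedge$ and $\vee$ are the componentwise minimum and maximum. Suppose that $z$ is cheapest for its ends and number of links, and that each end of $x$ is at least the corresponding end of $z$. Then $x\wedge z$ has the ends of $z$. Hence $x\vee z$, which has the ends of $x$, costs no more than $x$. We call this operation, and its mirror image, *clipping*. It is also valid within any family of walks closed under $\wedge$ and $\vee$.

A *tour of type* $(p,q)$, where $p\ge1$ and $q\in\mathbb Z$, is a walk with $p$ links and $x_p=x_0+qn$. It can be repeated indefinitely, and it represents $p$ set-ups every $q$ years. Let $f(p,q)$ be the infimum of the costs of such tours. A tour attaining it is *optimal*.

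A *calendar* of size $p$ is an integer sequence $(y_j)_{j\in\mathbb Z}$ with $y_{j+p}=y_j+n$. It is *sorted* if it is nondecreasing. Put

$$C_q(y):=\sum_{j=0}^{p-1}w(y_j,y_{j+q}).$$

If $\gamma=\gcd(p,q)$, then $C_q(y)$ is the total cost of the $\gamma$ tours $(y_a,y_{a+q},y_{a+2q},\ldots)$, $0\le a<\gamma$, of type $(p/\gamma,q/\gamma)$. If $\gamma=1$, it is the cost of a single tour, which may be started at any $y_a$.

The proof in [TJ91] merges two plans and deals out their set-ups alternately. Part (a) below is the periodic version of that argument.

**Proposition 1.** *Let $w$ satisfy (2).*

*(a) Take tours whose types sum to $(p,q)$. Let $y$ be the sorted calendar that lists, with multiplicity, the initial nodes of their links and all translates of these nodes by whole years. Then $C_q(y)$ is at most the total cost of the tours.*

*(b) Optimal tours exist, and $\beta(q/p):=f(p,q)/p$ is a well-defined convex function on the rationals.*

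*(c) The function $\beta$ is affine between consecutive fractions with denominator at most $n$.*

**Proof:** (a) Break ties in $y$ in the same way in every year. The links and their translates define a bijection $\pi$ of $\mathbb Z$ with $\pi(j+p)=\pi(j)+p$ and $\sum_{j=0}^{p-1}(\pi(j)-j)=pq$. The total cost is $\sum_{j=0}^{p-1}w(y_j,y_{\pi(j)})$. If $\pi(j)>\pi(j+1)$, exchange these two values, and do the same at all translates of $j$ by multiples of $p$. By (2) the cost does not increase, while the nonnegative integer $\sum_{j=0}^{p-1}(\pi(j)-j)^2$ decreases. The process ends with an increasing bijection, which must be $j\mapsto j+q$.

(b) Up to a shift of indices, there are finitely many sorted calendars of size $p$. By (a), an optimal tour therefore exists when $p,q$ are coprime. Also by (a), a tour of type $(\gamma p,\gamma q)$ then costs at least $\gamma f(p,q)$, and repetition attains this bound. So $f$ is homogeneous. Applying (a) to two tours shows that $f$ is subadditive. Hence $\beta$ is convex.

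(c) Let $\alpha$ be the affine function that agrees with $\beta$ at two consecutive such fractions. By convexity, $\beta\le\alpha$ between them and $\beta\ge\alpha$ at every fraction with denominator at most $n$. Any tour splits, at nodes that repeat modulo $n$, into tours with at most $n$ links each. Summing over these gives $\beta\ge\alpha$ everywhere. □

We extend $\beta$ to the reals by continuity. As in [TJ91], let $Y_N(m)$ be the least cost of an $N$-period plan with exactly $m$ set-ups. It is the least cost of a strictly increasing walk with $m$ links from $1$ to $N+1$.

**Corollary 1.** *Assume (1). For $0<M<1$,*

$$\frac1NY_N(\lceil NM\rceil)\to Z(M):=M\beta\Big(\frac1{nM}\Big)\quad\text{as }N\to\infty.$$

*The function $\beta(\rho)/\rho$ has a least minimizer $\rho^*=q/p$ on $(0,\infty)$, with $p\le n$. Repeating a strictly increasing optimal tour of type $(p,q)$ solves the seasonal problem.*

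**Proof:** For $p\le qn$, Proposition 1 gives a nondecreasing optimal tour. If it had a link $(s,s)$, some period of the cycle would have no set-up. Deleting the link saves at least $\bar K$, and by (1) inserting a set-up in the free period costs less than $\bar K$. So the tour is strictly increasing.

Let $q=\lfloor N/n\rfloor+1$. Appending one link to a plan shows that $Y_N(m)\ge f(m+1,q)-O(1)$, uniformly in $m$. For $m=\lceil NM\rceil$ and large $N$, adding a link at each end of a tour that starts in $[2,n+1]$ shows that $Y_N(m)\le f(m-2,q-3)+O(1)$. This proves the limit. The first inequality also shows that no plan has average cost below $\inf_\rho\beta(\rho)/(n\rho)$.

Let $\bar h$ and $\bar d$ be the annual totals of $h_j$ and $d_j$. For integers $q\ge1$,

$$\frac{\beta(q)}q=\min_{1\le s\le n}\Big\{\frac{K_s}q+\frac{\bar h\bar d}2(q-1)+w(s,s+n)-K_s\Big\}. \tag{4}$$

Also $\beta(0)>0$. Thus $\beta(\rho)/\rho$ tends to infinity at both ends of $(0,\infty)$. It is monotone on each affine piece of $\beta$, so Proposition 1(c) completes the proof. □

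**Example:** Take $d_j=h_j=1$, $c_j=0$ and $K_j=(n-1)^2/2$. The unique optimal reorder interval is $n-1$. This remains true after any sufficiently small seasonal perturbation, since only finitely many tours compete. The optimal tour has type $(n,n-1)$ and lasts $n(n-1)$ periods. Even a linear-time DLS algorithm needs quadratic time to pass through it once. □

Without (1), the model can encode an arbitrary graph.

**Proposition 2.** *Computing the minimum mean weight of a cycle in a strongly connected digraph with $n$ arcs reduces, in $O(n)$ time, to computing the optimal cost of a seasonal problem with $n$ periods in which (1) is not required.*

**Proof:** Let the vertices be $0,\ldots,\nu-1$. After an affine change, the weights $a_e$ lie in $[0,\epsilon]$, where $\epsilon=1/(2\nu+4)$. Let $\mu$ be the minimum mean. Create one period for each arc, and group the periods by tail in increasing order. The last period of each group has $d=h=1$, and the others have $d=h=0$. (Rotate the year so that $d_1=1$.) For $e=(u,u')$, put

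$$j_e=\nu+u'-u,\qquad K_e=\tfrac12j_e^2+a_e,\qquad c_e=2\nu+\tfrac12-j_e.$$

A lot produced in period $e$ for the next $j$ unit demands costs

$$K_e+c_ej+\tfrac12j(j-1)=2\nu j+a_e+\tfrac12(j-j_e)^2,$$

and the next lot is produced in group $u+j$ modulo $\nu$. Following a minimum mean cycle with $j=j_e$ costs $2\nu^2+\mu$ per year.

Conversely, let $\psi_u\in[-\nu\epsilon,0]$ be the least weight of a possibly empty path ending at $u$, under the weights $a_e-\mu$. Put $\phi_u=\psi_u-\mu u/\nu$. Then

$$a_e+\tfrac12(j-j_e)^2\ge\mu j/\nu+\phi_{(u+j)\bmod\nu}-\phi_u.$$

For $j=j_e$, this is $\psi_{u'}\le\psi_u+a_e-\mu$. Any other $j$ changes the right side by at most $(\nu+2)\epsilon|j-j_e|\le\frac12(j-j_e)^2$. Summing over the lots of an optimal finite-horizon plan shows that no plan has long-run cost below $2\nu^2+\mu$ per year. □

Karp's algorithm [Ka78] takes $O(\nu n)$ time for this graph problem, and we know of no near-linear bound for it that is independent of the weights. Our main theorem gives such a bound for the seasonal problem under (1).

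**Theorem 1.** *Let $w$ satisfy (2), with each entry available in constant time. Each of the following tasks can be done deterministically in $O(n\log^2n)$ time and $O(n)$ space.*

*(a) Given a real $\rho$ and $\lceil\rho\rceil$, find the consecutive fractions $\rho_1<\rho\le\rho_2$ with denominators at most $n$, optimal tours for both, and the value $\beta(\rho)$.*

*(b) Suppose that $\beta(0)>0$ and $\beta(q)/q\to\infty$. Given the least positive integer $q_1$ minimizing $\beta(q)/q$, find the least minimizer $\rho^*$ of $\beta(\rho)/\rho$ on $(0,\infty)$ and an optimal tour for it.*

*In particular, under (1), the seasonal problem is solved within these bounds after $n$ evaluations of the EOQ formula. For $0<M<1$, $Z(M)$ is computed within the same bounds after one rounding.*

We need four lemmas. Their common tool is the algorithm of [AKMSW87], which finds all column minima of an $a\times b$ Monge array in $O(a+b)$ time. Suppose that node $x_i$ of a walk is restricted to an integer interval $V_i$, called a *layer*, and that initial costs are given on the first layer. Applying that algorithm to successive layers finds cheapest walks to all nodes, in time proportional to the total size of the layers. We call this a *sweep*. It can also be run backward.

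Let $A=(p,q)$ be a coprime type with $p\le n$, and let $y$ be a sorted calendar of size $p$. Index $y$ so that $y_1-y_0$ is its smallest gap, and hence at most $n/p$. The *corridor* of $y$ consists of the walks with

$$x_i\in V_i:=[y_{iq},\,y_{iq+1}]\quad\forall i.$$

We have $V_{i+p}=V_i+qn$. Since $iq$ runs through all residues modulo $p$, the lengths of any $p$ consecutive layers sum to $n$. One sweep through the whole $q$-year cycle therefore takes only $O(n)$ time.

**Lemma 1.** *(a) In $O(n\log n)$ time one can find, for all $u\in V_0$, a cheapest corridor tour $\Pi^u$ of type $A$ starting at $u$, with $\Pi^u\le\Pi^{u'}$ whenever $u<u'$.*

*(b) Given a tour that is cheapest among all tours of type $A$ starting at some node $v$, one can find an optimal tour of type $A$ in $O(n\log n)$ time.*

**Proof:** (a) Find $\Pi^u$ for the middle node $u$ of $V_0$ by a sweep. By clipping, the tours for smaller nodes may be sought below $\Pi^u$, and those for larger nodes above it. Recurse. At each of the $O(\log n)$ depths, the regions swept have total size $O(n+p|V_0|)=O(n)$.

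(b) Let $y$ be the sorted calendar of the given tour. By Proposition 1(a) and coprimality, $y$ minimizes $C_q$ among all calendars of size $p$, sorted or not, that contain $v$. For the moment, index $y$ so that $y_0=v$, and put $y^+_j=y_{j+1}$. Let $z$ be a sorted calendar with $C_q(z)=f(A)$, indexed so that $z_{-1}\le v\le z_0$.

The function $C_q$ satisfies the analogue of (3). Since $z\wedge y$ contains $v$ at index $0$, the calendar $z'=z\vee y$ also minimizes $C_q$. Since $z'\vee y^+$ contains $v$ at index $-1$, so does $z''=z'\wedge y^+$ minimize $C_q$. Now $y_j\le z''_j\le y_{j+1}$ for all $j$, and this survives a common shift of indices. The corridor of $y$ thus contains an optimal tour, which part (a) finds. □

From now on, suppose that $C_q(y)=f(A)$. Let $B=(p',q')$ satisfy

$$1\le p'\le p,\qquad q'p-p'q=1. \tag{5}$$

The types $B+kA$, $k\ge0$, are coprime, and their fractions decrease to $q/p$. We show that they are all governed by one finite problem.

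Let $r=|V_0|$, and label the nodes of $V_0$ by $0,\ldots,r-1$ in increasing order. For labels $u,v$, let $W(u,v)+f(A)$ be the least cost of a corridor walk from node $u$ of $V_0$ to the translate of node $v$ in $V_p$. Let $W(u,r)$ be the least cost of a corridor walk from node $u$ to the largest node of $V_{p'}$.

A *path* on $I=[a,b]$, where $0\le a<b\le r$, is a strictly increasing sequence from $a$ to $b$, priced by $W$. Its nodes other than $a$ and $b$ are its *stops*. Let $g_I(k)$ be the least cost of a path with $k$ stops, or $+\infty$ if there is none. We omit the subscript when $I=[0,r]$.

**Lemma 2.** *(a) The array $W$ has the Monge property.*

*(b) The least cost of a tour of type $B+kA$ starting at $y_0$ is $kf(A)+\min_{j\le k}g(j)$.*

*(c) The right derivative of $\beta$ at $q/p$ is $p\min_jg(j)-p'f(A)$.*

**Proof:** (a) For two columns below $r$, apply (3). For column $r$, let $u<u'$, and take walks attaining $W(u,r)$ and $W(u',v)$. Apply (3) to their first $p'$ links. The maximum runs from $u'$ to the top of $V_{p'}$. The minimum starts at $u$, meets the second walk in layer $p'$, and can follow it to $v$.

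(b) The two walls $(y_{iq})_i$ and $(y_{iq+1})_i$ of the corridor are repetitions of optimal tours. By homogeneity of $f$, every segment of either wall is cheapest for its ends and number of links. Write $B+kA=(P,Q)$. By (5), a tour of this type from $y_0$ ends at

$$y_0+Qn=y_{Qp}=y_{Pq+1}.$$

So it starts on the lower wall and ends on the upper wall. By clipping, we may take it inside the corridor. Cutting at layers $p,2p,\ldots,kp$ shows that its least cost is

$$kf(A)+\min_{u_1,\ldots,u_k}\{W(0,u_1)+W(u_1,u_2)+\cdots+W(u_k,r)\}.$$

The sum matches the rows $0,u_1,\ldots,u_k$ with the columns $u_1,\ldots,u_k,r$. In a Monge array the order-preserving matching is cheapest, so we may assume that $u_1\le\cdots\le u_k$. Finally, $W(u,u)\ge0=W(0,0)$, so all repetitions may be moved to node $0$, where they are free.

(c) Let $\Gamma=\min_jg(j)$. By (b), $f(B+kA)\le kf(A)+\Gamma$ for large $k$. Conversely, merge an optimal tour of type $B+kA$ with the lower wall, using Proposition 1(a). This gives a tour of type $B+(k+1)A$ from $y_0$, so $(k+1)f(A)+\Gamma\le f(B+kA)+f(A)$. Hence $f(B+kA)=kf(A)+\Gamma$ for large $k$. Since $Q/P-q/p=1/(pP)$, the corresponding chord of $\beta$ has slope $pf(B+kA)-Pf(A)=p\Gamma-p'f(A)$. □

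We cannot afford to tabulate $W$, but we can optimize over it. A *$\lambda$-path* on $I$ is a path that minimizes its cost plus $\lambda$ times its number of stops.

**Lemma 3.** *After $O(n\log n)$ preprocessing, the intervals $I=[a,b]\subseteq[0,r]$ have sizes, additive under subdivision and with $\operatorname{size}([0,r])=O(n)$, such that:*

*(a) $g_I(0)$ and $g_I(1)$ can be computed in $O(\operatorname{size}(I))$ time;*

*(b) for any $\lambda$, the $\lambda$-paths with fewest stops, or with most stops, on all intervals $[a,v]\subseteq I$ can be computed in $O(\operatorname{size}(I)\log n)$ total time, as predecessor pointers with costs and numbers of stops;*

*(c) if $p'+kp\le n$, a path attaining $\min_{j\le k}g(j)$ yields an optimal tour of type $B+kA$ in $O(n\log n)$ time.*

**Proof:** Compute the tours $\Pi^u$, and tabulate $W(\cdot,r)$ by a backward sweep. For $b<r$, put

$$\operatorname{size}([a,b])=p(b-a)+\sum_{i=0}^p(\Pi_i^b-\Pi_i^a).$$

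Give $[r-1,r]$ size $1$, and extend additively. The total is at most $3n+1$. Node $r$ can always be handled last from the table, so assume that $b<r$.

By clipping, every $W(u,v)$ with $u,v\in I$ is attained between $\Pi^a$ and $\Pi^b$. This region has $O(\operatorname{size}(I))$ nodes. Hence, for any subinterval $J\subseteq I$ and any numbers $\phi(u)$, one sweep computes $\min_{u\in J}\{\phi(u)+W(u,v)\}$ for all $v\in I$. A forward sweep from $a$ and a backward sweep from $b$ prove (a).

For (b), split the nodes of $I$ into two halves. Solve the left half recursively. Use one sweep to offer each node of the right half its best predecessor in the left half. Then solve the right half recursively, keeping the offers already made. Each depth costs $O(\operatorname{size}(I))$. To obtain the fewest or most stops, perturb $\lambda$ by an infinitesimal and compare lexicographically. This affects only the initial costs of the sweeps.

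For (c), expand each link of the path by a sweep in its own region, and add copies of the lower wall at the start. This takes $O(n)$ time. Then apply Lemmas 2(b) and 1(b). □

The next lemma lets us pass a large partial quotient without visiting its intermediate fractions one by one. It rests on the convexity of the functions $g_I$, and is proved in the appendix.

**Lemma 4.** *Let $k^*\ge0$ be an unknown integer with $p'+k^*p\le n$. Suppose that, whenever $p'+kp\le n$, an optimal tour of type $B+kA$ allows us to decide in $O(n\log n)$ time whether $k\le k^*$. Then $k^*$ and an optimal tour of type $B+k^*A$ can be found in $O(n\log n\,\log(k^*+2))$ time.*

Lemma 4 also applies when $q'p-p'q=-1$. Indeed, the array $w(-s,-t)$ satisfies (2), and negating all nodes changes the sign of the second coordinate of every type.

**Proof of Theorem 1:** Call a fraction *low* if it is less than $\rho$ in task (a), or less than $\rho^*$ in task (b). Otherwise call it *high*. In task (b), a fraction $\theta\ge0$ is low exactly when

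$$\theta\,\beta'(\theta+)<\beta(\theta).$$

To see this, note that $\beta(\theta)-\theta\beta'(\theta+)$ is nonincreasing, and is positive exactly where $\beta(\theta)/\theta$ decreases to the right. Given an optimal tour for $\theta=q/p$, with $p\le n$, we form its sorted calendar and find a type satisfying (5). Lemma 3(b) with $\lambda=0$ and Lemma 2(c) then give $\beta'(\theta+)$. So in either task an optimal tour lets us classify its fraction in $O(n\log n)$ time.

We maintain two types $A=(p,q)$ and $B=(p',q')$, one low and one high, with

$$p'\le p\le n,\qquad |q'p-p'q|=1,$$

together with optimal tours for both. Initially $p=p'=1$, and optimal tours are found by scanning one year. In task (a), the initial fractions are $\lceil\rho\rceil-1$ and $\lceil\rho\rceil$. In task (b), $q_1-1<\rho^*<q_1+1$, so classifying $q_1$ provides the initial pair.

While $p+p'\le n$, let $k^*$ be the largest $k$ such that $p'+kp\le n$ and $B+kA$ has the same class as $B$. The fractions of $B+kA$ move monotonically toward that of $A$, so Lemma 4 finds $k^*$ and an optimal tour. Replace $(A,B)$ by $(B+k^*A,\,A)$. This is the usual continued fraction search, as in [KM03].

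Only the first iteration can have $k^*=0$, because maximality of $k^*$ puts the next mediant, if its denominator is at most $n$, in the class of the new $B$. Hence the invariants are preserved. After the first iteration, the denominators grow at least as fast as the Fibonacci numbers, and the product of the values $k^*$ is at most $n$. Therefore

$$\sum\log(k^*+2)=O(\log n),$$

and the total time is $O(n\log^2n)$. Only a bounded number of corridors are stored at once, each in $O(n)$ space.

At termination, every fraction strictly between the two has denominator at least $p+p'>n$. By Proposition 1(c), task (a) is completed by interpolation. In task (b), $\rho^*$ has denominator at most $n$, as in Corollary 1, so it is the high fraction.

For the seasonal problem, (4) is a minimum of $n$ EOQ objectives, which gives $q_1$. Sorting the final tour by Proposition 1(a) gives the plan of Corollary 1. □

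The EOQ formula uses a square root and a rounding. Without these operations, doubling and bisection find $q_1$ from $O(n\log(2+\rho^*))$ entries of $w$. The same remark extends the theorem to backlogging.

**Corollary 2.** *Allow shortages to be carried from period $j$ to period $j+1$ at seasonal unit costs $b_j\ge0$, not all zero. If (1) holds and $c_j\le c_{j+1}+b_j$ for all $j$, the seasonal problem is solvable in $O(n\log^3(n+\rho^*))$ time, where $\rho^*$ is the least optimal number of years per set-up.*

**Proof:** The two conditions imply that each demand is served most cheaply by the last set-up before it or the first one after it. With $L_{j+1}-L_j=b_j$, replace the sum in the definition of $w(s,t)$ by

$$\min_{u\in\mathbb Z}\Big\{\sum_{i=s}^{u-1}(c_s+H_i-H_s)d_i+\sum_{i=u}^{t-1}(c_t+L_t-L_i)d_i\Big\}.$$

Both sums are Monge arrays, so the argument for (3) shows that (2) still holds. The difference of the two unit prices is nondecreasing in $i$ and changes sign, weakly, between $s$ and $t$. A minimizing $u$ thus lies between $s$ and $t$, and bisection finds it. The algorithm uses only links of length $O(n(1+\rho^*))$, so each entry takes $O(\log(n+\rho^*))$ time.

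Again $\beta(0)>0$, and $\beta(q)$ grows quadratically. A plan that costs $O(N)$ in its first $N$ periods has backlog $O(\sqrt N)$ at their end, which can be cleared at cost $o(N)$. So the proof of Corollary 1 still shows that the best tour solves the seasonal problem. □

In the EOQ model, convexity reduces the search for a plan to the rounding of one number. With seasonal data, the optimal number of years per set-up is a fraction, and the rounding is repeated once for each of its partial quotients. The solution at one level confines the next to a corridor of linear size. Inside that corridor is a new finite problem, whose cost is again convex in its number of stops. We do not know whether the factor $\log^2n$ can be reduced. Our method also determines only the limit $Z(M)$; it leaves open the exact computation of $Y_N(m)$, for long finite horizons, in time nearly linear in $n$.

## Appendix

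**Details in the proof of Lemma 4**

*Exchanging paths.* We use the exchange argument of [AST94]. Let $x$ be a path on $[a,b]$ with $j$ links, and let $z$ be a path on $[a',b']\subseteq[a,b]$ with $k\ge j$ links. For $0\le e\le k-j$, take the least $i\ge1$ with $z_{i+e}\le x_i$. Then

$$x_{i-1}\le z_{i+e-1}<z_{i+e}\le x_i.$$

Exchanging the tails at these links gives a path from $a$ to $b'$ with $k-e$ links and a path from $a'$ to $b$ with $j+e$ links. By Lemma 2(a), their total cost is no greater than that of $x$ and $z$.

For equal intervals, this shows that $g_I$ is convex, which is the theorem of [TJ91] for $W$. So the *savings*

$$\sigma_I(k):=g_I(k-1)-g_I(k),\qquad 1\le k<b-a,$$

are nonincreasing. Put $\sigma_I(k)=-\infty$ for larger $k$. Savings are counted with multiplicity. The fewest stops on a $\lambda$-path, $\kappa_I(\lambda)$, is the number of savings greater than $\lambda$. The most stops, $\bar\kappa_I(\lambda)$, is the number that are at least $\lambda$. From these two extreme paths, one exchange gives a $\lambda$-path with any intermediate number of stops.

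Now apply the exchange to $\lambda$-paths, with $e=k-j$ when $a=a'$ and with $e=0$ when $b=b'$. It shows that $\kappa_I(\lambda)$ is monotone under inclusion of intervals. Consequently, for $a<b<c$,

$$0\le\kappa_{[a,c]}(\lambda)-\kappa_{[a,b]}(\lambda)-\kappa_{[b,c]}(\lambda)\le2. \tag{6}$$

Indeed, let $x$ be a $\lambda$-path on $[a,c]$ with the fewest stops, say $k$. Each of its subpaths is also a $\lambda$-path with the fewest stops. If $b$ is a stop, the difference in (6) is $1$. If $x_i<b<x_{i+1}$, monotonicity gives $i-1\le\kappa_{[a,b]}\le i$ and $k-i-1\le\kappa_{[b,c]}\le k-i$. Taking left limits in $\lambda$ gives (6) for $\bar\kappa$ as well.

*Tests and probes.* A *test* of $k$ decides whether $k\le k^*$. If $p'+kp>n$, the answer is no. Otherwise, by Lemma 3(c), a test takes $O(n\log n)$ time once we have a path attaining $\min_{j\le k}g(j)$.

Let $\ell=\lceil\log_2(n+1)\rceil$. Any $k\le\ell$ can also be tested in $O(n\log n)$ time by sweeping all $p'+kp$ layers and applying Lemma 1(b). Test $\ell$. If $k^*<\ell$, doubling and bisection finish the search with $O(\log(k^*+2))$ tests. So assume that $k^*\ge\ell$.

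Put $\lambda^*=\sigma(k^*+1)$. Then

$$\lambda<\lambda^*\iff\kappa(\lambda)>k^*,\qquad \lambda>\lambda^*\iff\bar\kappa(\lambda)\le k^*.$$

For $\lambda\ge0$, a $\lambda$-path with $k$ stops attains $\min_{j\le k}g(j)$. Lemma 3(b) and two tests therefore decide, in $O(n\log n)$ time, whether $\lambda$ is below, equal to or above $\lambda^*$. We call this a *probe*.

Probe $0$. If $\lambda^*\le0$, then $\kappa(0)\le k^*$, and the $0$-path with fewest stops serves to test every $k\ge\kappa(0)$. If a later probe finds $\lambda=\lambda^*>0$, then $\kappa(\lambda)\le k^*<\bar\kappa(\lambda)$, and exchanges supply a path for every $k$ in this range. In both cases, doubling and bisection from the lower end finish the search, and produce the required tour, with $O(\log(k^*+2))$ tests. It remains to find $\lambda^*$ when it is positive. We stop as soon as a probe hits it.

*A first bracket.* Bisect $[0,r]$ recursively into unit intervals. Compute $\sigma_I(1)$ for every interval of length at least two in this tree. By Lemma 3(a), this takes $O(n\log n)$ time. Mark $I$ if $\sigma_I(1)>\lambda$, and let $R(\lambda)$ be the number of marked intervals. By monotonicity, the parent of a marked interval is marked. We claim that

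$$R(\lambda)/\ell\le\kappa(\lambda)\le2R(\lambda). \tag{7}$$

There are at least $R(\lambda)/\ell$ minimal marked intervals. They have disjoint interiors, and each has $\kappa_I\ge1$. The maximal unmarked intervals divide $[0,r]$ into $R(\lambda)+1$ pieces, each with $\kappa_I=0$. Both bounds now follow from (6).

Let $\tau_j$ be the $j$th largest positive value among the $\sigma_I(1)$, or $0$ if there are fewer than $j$. Probe $\tau_1,\tau_2,\tau_4,\ldots$ until $\tau_j<\lambda^*$. Since $\tau_1\ge\sigma(1)\ge\lambda^*$, we have $j\ge2$ and $\tau_{j/2}>\lambda^*$. By (7),

$$j/2\le R(\lambda^*)\le\ell k^*,\qquad \kappa(\tau_j)\le2j\le4(k^*)^2.$$

After $O(\log(k^*+2))$ probes, we thus have an open interval $(\lambda_1,\lambda_2)$ that contains $\lambda^*$ and at most $4(k^*)^2$ savings of $[0,r]$.

*Shrinking the bracket.* Let $D_I=\kappa_I(\lambda_1)-\bar\kappa_I(\lambda_2)$ be the number of savings of $I$ in the bracket. Write $D=D_{[0,r]}$, so that $D\ge1$. Two applications of Lemma 3(b) give $D_{[0,b]}$ for all $b$. By (6),

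$$|D_{[a,c]}-D_{[a,b]}-D_{[b,c]}|\le2.$$

Unit intervals have no savings, so $D_{[0,b]}$ changes by at most $2$ when $b$ increases by one. For $i=1,\ldots,\lfloor D/16\rfloor$, cut $[0,r]$ at the first $b$ with $D_{[0,b]}\ge16i$. Every resulting piece $I$ has $D_I\le19$.

We find the savings of each piece in the bracket by the chord method of [ES76]. Start with the points of the graph of $g_I$ at $\bar\kappa_I(\lambda_2)$ and $\kappa_I(\lambda_1)$. Given two distinct points, compute a $\lambda$-path with $-\lambda$ equal to the slope of their chord. This either shows that $g_I$ is affine between them or gives a point strictly between them, and in the latter case we recurse. Each piece needs $O(1)$ applications of Lemma 3(b). Since sizes add, all pieces together take $O(n\log n)$ time.

There are at most $D/16$ cuts. By (6), in any open interval of values, the number of savings of $[0,r]$ differs from the total number of savings of the pieces by at most $D/8$. The list just computed is therefore nonempty and has at most $9D/8$ members. Probe its median. Unless this is $\lambda^*$, the new open bracket contains at most $9D/16$ members of the list, and hence at most

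$$\frac{9D}{16}+\frac D8=\frac{11D}{16}$$

savings of $[0,r]$. The bracket always contains the saving $\lambda^*$, so a probe hits it within $O(\log(k^*+2))$ rounds. Each round takes $O(n\log n)$ time. □
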